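# Matching Converse and Achievability for the Metric Dimension of Random Graphs via Degree-Conditioned Collision Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric dimension of a graph is the least number of anchors whose distance profiles identify every vertex. For the random graph $G(n,p)$ with mean degree $d$, the known bounds differ by a constant factor at most polynomial densities, and can differ by a power of $\log n$ when $d=\Theta(\log n)$. We determine the metric dimension up to a factor $1+o(1)$ whenever $\liminf d/\log n>1$ and $d=o(n)$. It is $(1+o(1))K\log(n/K)/\log n$, where $K$ is the value of an explicit linear program that weighs the collision information of the anchors against the number of vertices of each degree. The converse holds simultaneously for all anchor sets. Achievability uses anchors of prescribed degrees in sparse graphs and a two-stage code in denser ones. This closes the gaps left by Bollobás, Mitsche and Prałat and by Díaz, Hartle and Moore.

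## I. Introduction

Distances to a few anchors are a basic way of naming the vertices of a graph. They are used for navigation [4] and as positional features in graph learning [5]. The metric dimension $\dim(G)$ is the smallest number of anchors that gives all vertices different names [2], [3].

For $G(n,p)$, Bollobás, Mitsche and Prałat [6] found the order of $\dim(G)$ when $d=np\gg\log^5 n$. For $p=o(1)$ their bounds agree asymptotically only in special ranges, such as when a power of $d$ is close to $n$. Díaz, Hartle and Moore [7] extended the analysis to $d=c\log n$ with $c>1$. There the degrees fluctuate by constant factors, and even the power of $\log n$ in $\dim(G)$ was left undetermined.

Yan et al. [1] recently analyzed positional codes through their image size and their collision information, the negative logarithm of the probability that two vertices receive the same code. They use collision information as a sufficient condition for locating a typical vertex from random anchors.

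**Motivation.** The metric dimension asks that every vertex be located, and it lets the anchors be chosen after seeing the graph. *Does collision information still determine how many anchors are needed?*

We show that it does, after two adjustments. Collisions must be conditioned on the degrees of the vertices and of the anchors. Also, a first code need not remove all collisions, because a small remainder can be removed cheaply by a second one.

**Contributions.**

1. We prove a converse that holds for all anchor sets, including sets that exploit unusual degrees or cluster together (Theorems 1 and 2).
2. We give matching constructions (Theorems 4 and 5), which determine $\dim(G)$ asymptotically (Theorem 6).
3. We evaluate the formula. This gives the missing constant for $d=n^\zeta$ and the missing power of $\log n$, with its leading constant, for $d=c\log n$ (Corollaries 1 and 2).

## II. Literature Review

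### A. Resolving Sets and Their Variants

Resolving sets were introduced by Slater [2] and by Harary and Melter [3]. Ódor and Thiran [8] study an adaptive version on random graphs, and Eide and Prałat [9] a version with unordered distances. Vazquez [10] applies entropy bounds to finite geometries in which one distance value dominates.

### B. Metric Dimension of Random Graphs

Mitsche and Rué [11] treat random forests. Mathieu and Zhou [12] prove an $O(\log^2 n)$ bound for random regular graphs.

For $G(n,p)$ we use the notation of Section III. If $d\gg\log^5 n$ and $\gamma=\Theta(1)$, then [6] proves that with high probability
$$\dim(G)=\frac{(2+o(1))\log n}{-\log\left(e^{-2\gamma}+(1-e^{-\gamma})^2\right)}.\tag{1}$$
For large $\gamma$, the bounds in [6] are asymptotic to $\log(n\lambda)/\delta$ and $\log n/\delta$.

For $d\le\log^5 n$, the lower bounds in [7] come from Shannon entropy. They miss the upper bounds by a constant factor when $\gamma=\Theta(1)$ and by an unbounded factor when $\gamma\to\infty$.

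### C. Relation to Closest Prior Work

The results we improve are those of [6] and [7]. From [1] we take the image-size identity, the use of collision information as an additive budget, and the principle that a second code only has to work inside the buckets of the first. That paper does not study optimal anchors or $\dim(G)$.

Several other ingredients are known. The collision probability in (1) appears in [6], and earlier for identifying codes in [13]. Estimates of neighborhood growth appear in [6]–[8]. Repairing a random set by adding the vertices it serves badly is the standard alteration for dominating sets [14].

What is new is the degree-conditioned program, the proof that no anchor set beats it, and the sharp analysis of the second stage. We use (1) as a cited result only when $d>\log^{20}n$ and $\gamma=\Theta(1)$.

## III. Problem Formulation

For $\mathcal A\subseteq V$, let $D_{\mathcal A}(v)=(d_G(v,a))_{a\in\mathcal A}$. The fibers of this map are its *buckets*, and $\mathcal A$ *resolves* $G$ if all buckets are singletons. The optimal error in locating a uniform vertex is $\operatorname{Err}^*(D_{\mathcal A})=1-|\operatorname{Im}D_{\mathcal A}|/n$ [1]. Adding all but one vertex of each bucket to $\mathcal A$ gives a resolving set, so
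$$\dim(G)\le|\mathcal A|+n\operatorname{Err}^*(D_{\mathcal A}).\tag{2}$$

Throughout, $G\sim G(n,p)$, $d=np=o(n)$ and $\liminf d/\log n>1$. Logarithms are natural, and "whp" means with probability tending to one. Following [6], [7], let $t\ge1$ be the integer for which
$$\lambda:=d^t/n\to0,\qquad \gamma:=d^{t+1}/n=\Omega(1),$$
and put $\delta=\lambda+e^{-\gamma}$. Then $\lambda=\gamma/d=\Omega(1/d)$ and $n\lambda=\Omega(\sqrt n)$.

We call the parameters *balanced* if $\gamma=\Theta(1)$ and *unbalanced* if $\gamma\to\infty$. We call them *sparse* if $d\le\log^{20}n$ and *dense* otherwise. Every parameter sequence has a subsequence on which $t$ exists and one of the four combinations holds.

Let $x_v=\deg(v)/d$, and define
$$h(x)=x\log x-x+1,\qquad g(x)=\log n-d\,h(x),\qquad \mathcal X=[x_-,x_+]=\{x:g(x)\ge0\}.$$
The function $g$ is concave with maximum $g(1)=\log n$. The endpoint $x_-$ is bounded away from zero, and $x_+\le e$.

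Define the *collision information of an anchor* by
$$I(z)=-\log\left(e^{-2\gamma z}+(1-e^{-\gamma z})^2\right)+2\lambda z.$$
Informally, about $e^{g(x)}$ vertices have degree $xd$. Such a vertex is within distance $t$ of an anchor of degree $yd$ with probability about $\lambda xy$, and beyond distance $t+1$ with probability about $e^{-\gamma xy}$. Two of them therefore collide at that anchor with probability about $e^{-I(xy)}$.

The *collision budget* is
$$K=\inf\left\{\nu(\mathcal X):\ \int I(xy)\,d\nu(y)\ge2g(x)\ \text{ for all }x\in\mathcal X\right\},\tag{3}$$
where $\nu$ ranges over finite nonnegative measures on $\mathcal X$. The measure records how many anchors of each degree are used.

## IV. Theoretical Analysis

Fix $\varepsilon\in(0,1)$. The proofs are in the Appendix.

### A. A Converse for All Anchor Sets

**Theorem 1 (Sparse converse).** *In the sparse case, whp no set of at most $(1-\varepsilon)K$ anchors resolves $G$.*

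Each anchor set is shown to fail with enough probability to survive a union bound. We stop the search from the anchors three steps before radius $t$, where their neighborhoods are still nearly disjoint. We then grow small balls around many vertices of one carefully chosen degree. The edges between these two structures are independent, and they determine the codes.

**Theorem 2 (Dense converse).** *In the dense unbalanced case, whp no set of at most $(1-\varepsilon)\log(n\delta)/\delta$ anchors resolves $G$. If also $\gamma>\log^2n$, then whp for every such set there are two vertices at distance exactly $t+1$ from all its members.*

### B. Collision-Based Achievability

In the sparse case, fix a set $R$ of $\lfloor n/d^4\rfloor$ vertices in advance. Let $R_m$ consist of the vertices of $R$ with exactly $m$ neighbors outside $R$. Call $m$ *admissible* if $g(m/d)\ge\frac12\sqrt{\log n}$.

**Lemma 3 (Degree-conditioned collision decay).** *In the sparse case, whp the following holds for all admissible $m$ and all $u\ne v$. The set $R_m$ is nonempty and, with $y=m/d$,*
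$$\frac{|\{a\in R_m:d_G(a,u)=d_G(a,v)\}|}{|R_m|}\le\exp\left\{-\left(\tfrac12-o(1)\right)\big(I(x_uy)+I(x_vy)\big)\right\}.$$

**Theorem 4 (Sparse achievability).** *In the sparse case, whp $\dim(G)\le(1+\varepsilon+o(1))K$.*

In denser graphs the budget can be a power of $n$. It then pays to stop sampling early and apply (2).

**Theorem 5 (Two-stage achievability).** *In the dense unbalanced case, whp $\dim(G)\le(1+\varepsilon+o(1))\log(n\delta)/\delta$.*

### C. Two-Sided Characterization

**Theorem 6 (Metric dimension of $G(n,p)$).** *If $\liminf d/\log n>1$ and $d=o(n)$, then whp*
$$\dim(G)=(1+o(1))\,K\,\frac{\log(n/K)}{\log n}.$$

## V. Explicit Evaluation

### A. Concentrated Degrees

**Corollary 1.** *The following hold whp.*

1. *Formula (1) is valid whenever $\gamma=\Theta(1)$ and $d/\log n\to\infty$.*
2. *If $\gamma\to\infty$ and $d\gg\log n\,(\log\log n)^2$, then $\dim(G)=(1+o(1))\log(n\delta)/\delta$.*
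3. *If $d=n^\zeta$ with $\zeta\in(0,1)$ fixed and $1/\zeta\notin\mathbb Z$, then $t=\lfloor1/\zeta\rfloor$ and*
$$\dim(G)=(t\zeta+o(1))\,n^{1-t\zeta}\log n.$$
*The same formula gives the worst-case number of anchors needed when each may depend on earlier answers.*

### B. Logarithmic Degrees

**Corollary 2.** *Let $d=c\log n$ with $c>1$ fixed. Suppose that $\gamma\to\infty$ and $\gamma/\log d\to\vartheta\in[0,\infty]$. The following hold whp.*

1. *If $\vartheta x_-x_+<1$, then*
$$\dim(G)=(1+o(1))\,\frac{c\log x_+}{e\,\gamma\,x_-}\;e^{\gamma x_-x_+}\log n.$$
2. *If $\vartheta x_-x_+>1$, then, with $x_*=\max\{1-1/c,\ 1/(\vartheta x_-)\}$,*
$$\dim(G)=(1+o(1))\,\frac{1-c\,h(x_*)}{x_*x_+}\cdot\frac{\log n}{\lambda}.$$

For finite $\vartheta$ in these two ranges, $\dim(G)=(\log n)^{1+\min\{1,\vartheta x_-x_+\}+o(1)}$. The bounds of [7] place the exponent between $1+\min\{1,\vartheta x_-\}$ and $1+\min\{1,\vartheta x_+\}$. For $c=2$ and $\vartheta=1$, they allow any exponent from about $1.19$ to $2$. The true exponent is about $1.40$.

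In the first range, anchors of nearly minimum degree are asymptotically optimal. In the second, the construction gives almost all anchors nearly maximum degree.

## VI. Conclusions and Limitations

### A. Discussions

Once degrees are taken into account, the collision criterion is necessary as well as sufficient in sparse random graphs. In denser graphs the optimum is smaller by the factor $\log(n/K)/\log n$, and the second stage in (2) attains it.

### B. Limitations

The results are asymptotic, and we report no experiments. They do not cover $d\le(1+o(1))\log n$. For $d=c\log n$ with $\gamma=\Theta(1)$, and in the transition ranges omitted from Section V, the answer is the value of (3) rather than a closed expression.

### C. Future Extensions

Natural next cases are the giant component below the connectivity threshold and random regular graphs of fixed degree. In the latter, nearby anchors share a constant fraction of their neighborhoods, so an analogue of (3) would have to range over clusters of anchors.

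## Appendix: Theoretical Derivations

### A. Preliminary Estimates

Put $\xi=(\log n)^{-1/2}$. In the sparse case $\xi=o(1/\log d)$ and $t\to\infty$. All error terms are uniform over vertices and anchor sets. We use the Chernoff bounds for binomial and hypergeometric variables [15, Ch. 2].

Let $S_i(X)$ and $B_i(X)$ be the sets of vertices at distance exactly $i$ and at most $i$ from $X$. *Exploring $X$ to radius $i$* means revealing all pairs with an endpoint in $B_{i-1}(X)$. This determines $B_j(a)$ for all $a\in X$ and $j\le i$. The other pairs remain independent.

Write $\pi_m=e^{-d}d^m/m!$. In the sparse case, if $1\le m\le3d$ and $n'p=d+o(1)$, then direct expansion and Stirling's formula give
$$\mathbb P(\operatorname{Bin}(n',p)=m)=(1+o(1))\pi_m,\qquad n\pi_m=\Omega\big(d^{-1/2}e^{g(m/d)}\big).\tag{4}$$

**Lemma 7 (Properties of the program).**

(a) *Let $z,z'$ lie in a fixed compact subset of $(0,\infty)$. In the balanced case $I(z)=\Theta(1)$. In the unbalanced case $I(z)=(2+o(1))(e^{-\gamma z}+\lambda z)$. If $|z-z'|=o(1/\log d)$, then*
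$$e^{-\gamma z'}=(1+o(1))e^{-\gamma z}+o(\lambda),\qquad I(z')=(1+o(1))I(z).$$

(b) *We have $K=\Omega(\log n)$ and $K=O(\log n/\lambda)$. In the balanced case $K=O(\log n)$.*

(c) *For each $x\in\mathcal X$ there is an integer $m$ with $|m/d-x|=O(\xi)$ and*
$$g(m/d)\ge(1-\xi)g(x)+\tfrac12\sqrt{\log n}.$$

*Proof.* (a) The first two claims follow from the definition of $I$. If $\gamma\min\{z,z'\}\le2\log d$, then $\gamma|z-z'|=o(1)$. Otherwise both exponentials are at most $d^{-2}=o(\lambda)$. This gives the last two claims.

(b) For the lower bound use the constraint at $x=1$ and $I=O(1)$. For the upper bounds put all the mass at $y=1$.

(c) By concavity, $x'=(1-\xi)x+\xi$ satisfies $g(x')\ge(1-\xi)g(x)+\sqrt{\log n}$. Rounding $x'd$ to an integer changes $g$ by $O(1)$. ∎

**Lemma 8 (Typical structure).** *Whp the following event $\mathcal T$ holds.*

- **(T1)** *Every $x_v$ is within $\xi$ of $\mathcal X$ and equals $1+O(\sqrt{\log n/d})$. In particular $\Omega(d)\le\deg v\le3d$. Also $\sum_ve^{-g(x_v)}\le d^2$.*
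- **(T2)** *For $|X|\in\{1,2\}$ and $1\le i\le t$, both $|S_i(X)|$ and $|B_i(X)|$ equal*
$$\left(1+O(d^{-1/2}+d^i/n)\right)d^i\sum_{v\in X}x_v.$$
- **(T3)** *The diameter is at most $t+3$.*
- **(T4)** *In the sparse case, every set of $s\le d^{12}$ vertices spans at most $3s/2$ edges.*

*Proof.* (T1) The degree tail beyond $xd$, on either side of $d$, is at most $3e^{-dh(x)}$. Hence whp $g(x_v)\ge-\frac12\sqrt{\log n}$ for all $v$. Concavity of $g$ and $|x_\pm-1|\le2$ put $x_v$ within $\xi$ of $\mathcal X$. The bound $h(x)\ge(x-1)^2/6$ on $[0,3]$ gives the second claim. The sum of $e^{-g(x_v)}$ over vertices of degree at most $3d$ has expectation $O(d)$, so Markov's inequality gives the last claim.

(T2) Whp every two vertices have $O(\sqrt d+d^2/n)$ common neighbors. In the sparse case, three common neighbors occur with probability at most $(d^2/n)^3=o(n^{-2})$. In the dense case, use Chernoff's bound. This settles $i=1$.

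After exploring $X$ to radius $i<t$, the size $|S_{i+1}(X)|$ is binomial with mean $(1+O(d^{i+1}/n))\,d\,|S_i(X)|$. With probability $1-O(n^{-4})$ its relative deviation is $O(\sqrt{\log n/d^{i+1}})$. Both error terms sum geometrically over $i\ge1$.

(T3) Let $r=\min\{2,t\}$. Explore $u$ to radius $t$ and $v$ to radius $r$. If the two balls are disjoint, the pairs between $S_t(u)$ and $S_r(v)$ are unrevealed. When these spheres have the sizes in (T2), they contain no joining edge with probability $\exp(-\Omega(\gamma d^r))=o(n^{-2})$.

(T4) The failure probability is at most $\sum_{s\le d^{12}}n^s(s^2p)^{3s/2}=o(1)$. ∎

We never condition on $\mathcal T$. When we apply it to revealed data, we abandon the exploration if those data contradict $\mathcal T$. The resulting bounds apply to the intersection of a failure event with $\mathcal T$.

**Lemma 9 (Birthday bound).** *Let $\Sigma$ and $E$ be finite sets, and let $X_1,\dots,X_N$ be independent with values in $(\Sigma\times E)\cup\{*\}$. Suppose that $\mathbb P(X_i\in\{\sigma\}\times E)\ge\rho(\sigma)$ for all $i,\sigma$, that $N\ge3|E|$, and that*
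$$M:=N^2|E|^{-2}\sum_\sigma\rho(\sigma)^2\ge1.$$
*Then two of the $X_i$ take the same value other than $*$, except with probability $\exp(-\Omega(\sqrt M))$.*

*Proof.* By independently replacing some outcomes with $*$, we may assume that $\mathbb P(X_i\in\{\sigma\}\times E)=\rho(\sigma)$. For each $\sigma$ choose $e_\sigma$ with
$$\mu_\sigma:=\sum_i\mathbb P(X_i=(\sigma,e_\sigma))\ge N\rho(\sigma)/|E|.$$
Each summand is at most $\mu_\sigma/3$, so the indices split into two groups, each of total probability at least $\mu_\sigma/3$. Thus $(\sigma,e_\sigma)$ occurs at most once with probability at most
$$1-(1-e^{-\mu_\sigma/3})^2\le\exp\left(-\Omega(\min\{\mu_\sigma,\mu_\sigma^2\})\right).$$
The occupancy numbers of independently placed balls are negatively associated, even if the balls have different laws [16]. So the probability that all these events hold is at most the product of their probabilities. Finally, $\sum_\sigma\mu_\sigma^2\ge M\ge1$ implies $\sum_\sigma\min\{\mu_\sigma,\mu_\sigma^2\}\ge\sqrt M/2$. ∎

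### B. Proofs for the Converse

#### 1) Proof of Theorem 1

Fix a set $\mathcal A$ of size $k=\lfloor(1-\varepsilon)K\rfloor$. By Lemma 7(b), $k\lambda=O(\log n)$ and $k\log n=O(d^3)$. We show that
$$\mathbb P(\mathcal T\text{ holds and }\mathcal A\text{ resolves }G)\le\exp(-\Omega(d^5)).\tag{5}$$
A union bound over at most $n^k$ sets then proves the theorem, since supersets of resolving sets also resolve.

Put $\ell=t-3$ and $L_i=S_i(\mathcal A)$. We explore $\mathcal A$ to radius $\ell$. Note that
$$kd^\ell/n=k\lambda/d^3=O(d^{-2}).\tag{6}$$

**Step 1: a degree that the anchors serve badly.** Let $\bar x_a$ be the point of $\mathcal X$ nearest to $x_a$. The measure with mass $1/(1-\varepsilon/2)$ at each $\bar x_a$ has total mass less than $K$. It therefore violates the constraint in (3) at some point of $\mathcal X$. Apply Lemma 7(c) at that point, and then Lemma 7(a). We obtain an integer $m$ such that, with $x=m/d$ and $g_0=g(x)$,
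$$g_0\ge\tfrac12\sqrt{\log n},\qquad J:=\sum_{a\in\mathcal A}I(xx_a)\le(2-\varepsilon+o(1))g_0.\tag{7}$$
The choice of $m$ depends only on the degrees of the anchors.

**Step 2: private parts of the spheres.** Let $Z_i(a)$ be the set of vertices of $L_i$ whose unique nearest anchor is $a$. Define
$$\theta_a=1-|Z_8(a)|/|S_8(a)|.$$
We claim that
$$\sum_a\theta_a=O(k/d).\tag{8}$$

For $0\le i\le7$, let $M_{i+1}$ be the set of vertices of $L_{i+1}$ with at least two neighbors in $L_i$. By (T4),
$$2|M_{i+1}|\le e(L_i,M_{i+1})\le\tfrac32(|L_i|+|M_{i+1}|),$$
so $e(L_i,M_{i+1})\le6|L_i|$. Call a step from $L_i$ into $L_i\cup M_{i+1}$ *bad*. Using (T4) again for the edges inside $L_i$, there are at most $9|L_i|\le9k(3d)^i$ bad steps from $L_i$.

Consider a geodesic of length 8 starting at an anchor $a$. If it has no bad step, it ends in $Z_8(a)$. Otherwise its first bad step determines everything before it, because each earlier vertex has a unique neighbor in the preceding layer. A first bad step from $L_i$ has at most $(3d)^{7-i}$ continuations. Hence $\sum_a|S_8(a)\setminus Z_8(a)|=O(kd^7)$, and (T2) gives (8).

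Call $a$ *regular* if $\theta_a\le1/2$, and *exceptional* otherwise. By (8) there are $O(k/d)$ exceptional anchors.

For $8\le i<\ell$, a vertex outside $B_i(\mathcal A)$ joins $Z_{i+1}(a)$ if it has a neighbor in $Z_i(a)$ and none in $L_i\setminus Z_i(a)$. By (6), the number of such vertices is binomial with mean $(1-O(d^{-2}))\,d\,|Z_i(a)|$. For regular $a$ this mean is inductively $\Omega(d^9)$. A relative deviation above $d^{-2}$ thus has probability $\exp(-\Omega(d^5))$. There are at most $d$ steps. Except with probability $\exp(-\Omega(d^5))$, every regular anchor therefore satisfies
$$|Z(a)|\ge(1-\theta_a)(1-O(d^{-1/2}))\,x_ad^\ell,\qquad\text{where }Z(a):=Z_\ell(a).\tag{9}$$
In the other direction, (T2) gives
$$|Z(a)|\le(1+O(d^{-1/2}))x_ad^\ell,\qquad|L_\ell|\le(1+O(d^{-1/2}))\,d^\ell\sum_ax_a.\tag{10}$$

**Step 3: disjoint probes.** Let $U=V\setminus B_\ell(\mathcal A)$, so that $|U|=(1-O(d^{-2}))n$. No pair inside $U$ has been revealed. Write $P_i(u)$ for the sphere of radius $i$ about $u$ in $G[U]$.

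Run $\lfloor n/d^9\rfloor$ rounds. In each round let $Q$ be the union of the balls found in earlier rounds. Choose $u\in U\setminus Q$ and explore it to radius 4 in $G[U]$. Call $u$ a *probe* if its ball avoids $Q$, if $|P_1(u)|=m$, and if
$$|P_i(u)|=(1+O(d^{-1/2}))\,xd^i\qquad(i=2,3,4).\tag{11}$$

By (T1), $|Q|=O(n/d^5)$. Pairs inside $U\setminus Q$ are unrevealed. Pairs between $Q$ and $U\setminus Q$ are unrevealed or known to be absent. By (4), the first layer is as required with conditional probability $(1+o(1))\pi_m$. Each later layer meets $Q$ with probability $O(d^3p|Q|)=o(1)$. It satisfies (11) with probability $1-o(1)$, by Chebyshev's inequality.

Thus each round produces a probe with conditional probability at least $\pi_m/2$. By (4), (7) and Chernoff's bound, the number $N$ of probes satisfies
$$N\ge e^{g_0}/d^{10},\tag{12}$$
except with probability $\exp(-e^{\Omega(\sqrt{\log n})})$.

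Reveal the rest of $G[U]$ and all of $G[L_\ell]$. Only the pairs between $L_\ell$ and $U$ now remain random. The radius-4 balls of the probes are disjoint.

For a probe $u$, let $F_u$ be the event that no edge joins $L_\ell$ to $P_0(u)\cup P_1(u)\cup P_2(u)$. On $F_u$, every anchor is at distance at least $\ell+4=t+1$ from $u$. By (10) and (11),
$$\mathbb P(F_u)\ge\exp\Big\{-(1+o(1))\sum_a\lambda xx_a\Big\}.\tag{13}$$
If in addition an edge joins $P_3(u)$ to $Z(a)$, then $d_G(u,a)=t+1$. Let $b_{u,a}$ be the probability that there is no such edge. For regular $a$, (9)–(11) give
$$e^{-(1+O(d^{-1/2}))\gamma xx_a}\le b_{u,a}\le e^{-(1-\theta_a)(1-O(d^{-1/2}))\gamma xx_a}.\tag{14}$$
These edge events and the events $F_u$ involve disjoint sets of pairs, so they are independent.

**Step 4: the unbalanced case.** For regular $a$ we have $b_{u,a}=o(1)$. Convexity gives $e^{-(1-\theta)s}\le e^{-s}+\theta$ for $\theta\in[0,1]$ and $s\ge0$. With Lemma 7(a), this yields
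$$b_{u,a}\le(1+o(1))e^{-\gamma xx_a}+o(\lambda)+\theta_a.$$
Since $J=\Omega(k\lambda)$, we have $k/d=k\lambda/\gamma=o(J)$.

Consider the event that $F_u$ holds and $P_3(u)$ is joined to $Z(a)$ for every regular $a$. By (8) and (13), it has probability at least $e^{-(1/2+o(1))J}$. By (7) and (12), at least $e^{\varepsilon g_0/4}$ probes satisfy it, except with probability $\exp(-e^{\Omega(\sqrt{\log n})})$.

These probes are at distance $t+1$ from every regular anchor. By (T3), their distances to the exceptional anchors lie in $\{t+1,t+2,t+3\}$. They therefore have at most $3^{O(k/d)}=e^{o(g_0)}$ different codes. Two of them collide, which proves (5).

**Step 5: the balanced case.** Here $k=\Theta(\log n)$ and $J=\Theta(k)$, and there are $O(1)$ exceptional anchors. Let $L^*$ be $L_\ell$ with the sets $Z(a)$ of all regular anchors removed. By (8)–(10), $|L^*|=o(kd^\ell)$.

For a binary vector $\sigma$ indexed by the regular anchors, let $F_{u,\sigma}$ be the event that:

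- $F_u$ holds and no edge joins $P_3(u)$ to $L^*$;
- for each regular $a$, an edge joins $P_3(u)$ to $Z(a)$ if and only if $\sigma_a=1$;
- for each regular $a$, an edge joins $P_4(u)$ to $Z(a)$.

On this event, a path of length $t+1$ from $u$ to a regular anchor $a$ must use an edge from $P_3(u)$ to $Z(a)$. Hence $d_G(u,a)=t+2-\sigma_a$.

The three conditions are independent. The first has probability $e^{-o(k)}$, by (13) and the bound on $|L^*|$. So does the third, because each of its requirements fails with probability $e^{-\Omega(d)}$. Put $q_a=e^{-\gamma xx_a}$. By (14), the ratios $b_{u,a}/q_a$ and $(1-b_{u,a})/(1-q_a)$ are both $\exp(O(\theta_a+d^{-1/2}))$. Using (8),
$$\mathbb P(F_{u,\sigma})\ge\rho(\sigma):=e^{-o(k)}\prod_{a\text{ regular}}q_a^{1-\sigma_a}(1-q_a)^{\sigma_a}.$$
The collision sum factorizes:
$$\sum_\sigma\rho(\sigma)^2=e^{-o(k)}\prod_{a\text{ regular}}\big(q_a^2+(1-q_a)^2\big)\ge e^{-(1+o(1))J}.\tag{15}$$

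It remains to handle the exceptional anchors. On $F_u$, a path of length at most $t+2$ from $u$ to any anchor first enters $L_\ell$ at step 4 or 5. Every later vertex of the path is within distance $\ell$ of that anchor, so the path then stays in the revealed graph $G[B_\ell(\mathcal A)]$. Thus, on $F_u$, every value $\min\{d_G(u,a),t+3\}$ is determined by the pairs between $L_\ell$ and the radius-4 ball of $u$.

On $F_{u,\sigma}$, set $X_u=(\sigma,e)$, where $e$ lists these truncated distances to the exceptional anchors. If no $F_{u,\sigma}$ holds, set $X_u=*$. The variables $X_u$ are independent, and $e$ takes $O(1)$ values. By (7), (12) and (15), Lemma 9 applies with $M\ge e^{\varepsilon g_0/2}$.

Except with probability $\exp(-e^{\Omega(\sqrt{\log n})})$, two probes have the same truncated code. By (T3) they have the same code. This proves (5). ∎

#### 2) Proof of Theorem 2

Fix $\mathcal A$ of size $k=\lfloor(1-\varepsilon)\log(n\delta)/\delta\rfloor$. Then $k\delta\le\log n$ and $k/d\le\log n/\gamma=o(\log n)$. Since $n\delta=\Omega(\sqrt n)$,
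$$n\exp\{-k\delta-o(\log n)\}\ge kn^{\varepsilon/3}.\tag{16}$$

Explore $\mathcal A$ to radius $t-1$ and put $B=B_{t-1}(\mathcal A)$. By (T1) and (T2), $|B|\le(1+o(1))kd^{t-1}=o(n)$. Now explore one step further. Each vertex outside $B$ lies in $U=V\setminus B_t(\mathcal A)$ independently, with probability at least $e^{-(1+o(1))k\lambda}$. By (16) and Chernoff's bound,
$$|U|\ge n\exp\{-k\lambda-o(\log n)\},\tag{17}$$
except with probability $\exp(-\Omega(kn^{\varepsilon/3}))$.

Let $Y(a)=S_t(a)\setminus B$ and $\theta_a=|S_t(a)\cap B|/|S_t(a)|$. Call $a$ regular if $\theta_a\le1/2$, and exceptional otherwise. Put $b_a=(1-p)^{|Y(a)|}$, which is $o(1)$ for regular $a$. We claim that there are $o(\log n)$ exceptional anchors and that
$$\sum_{a\text{ regular}}b_a\le ke^{-\gamma}+o(\log n).\tag{18}$$

If $\gamma>\log^2n$, then every $\theta_a=O(k/d)=o(1)$. There are no exceptional anchors, and $b_a\le e^{-\gamma/2}$ gives (18).

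If $\gamma\le\log^2n$, then (T2) gives $|B_t(a)\cap B_t(a')|=O(d^t\log^{-10}n)$ for $a\ne a'$. Apply Bonferroni's inequality to the sets $S_t(a)\cap B$. For every $\mathcal A'\subseteq\mathcal A$, it gives
$$\sum_{a\in\mathcal A'}\theta_a\le O(k/d)+O(|\mathcal A'|^2\log^{-10}n).\tag{19}$$
Let $\mathcal H=\{a:\theta_a>\log^{-3}n\}$. A subset of $\mathcal H$ of size $\lceil\log^4n\rceil$ would violate (19). So $|\mathcal H|\le\log^4n$, and (19) gives $\sum_{a\in\mathcal H}\theta_a=o(\log n)$. This bounds the number of exceptional anchors.

Moreover $p|S_t(a)|=\gamma+o(1)$. Thus $b_a\le(1+o(1))e^{-\gamma}$ outside $\mathcal H$, and convexity gives $b_a\le(1+o(1))(e^{-\gamma}+\theta_a)$ on $\mathcal H$. Summing proves (18).

The pairs between $U$ and $S_t(\mathcal A)$ are unrevealed. Increasing events of independent edges are positively correlated [17]. Hence each $u\in U$ has a neighbor in $Y(a)$ for every regular $a$ with probability at least
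$$\prod_{a\text{ regular}}(1-b_a)\ge\exp\{-ke^{-\gamma}-o(\log n)\}.$$
These events are independent over $u$. By (16) and (17), at least $kn^{\varepsilon/3}/2$ of them occur, except with probability $\exp(-\Omega(kn^{\varepsilon/3}))$.

The corresponding vertices are at distance $t+1$ from every regular anchor. By (T3), they have at most $3^{o(\log n)}$ different codes, so two of them collide. The failure probabilities are $o(n^{-k})$, and a union bound proves the first claim. The second follows because all anchors are regular when $\gamma>\log^2n$. ∎

### C. Proofs for Collision-Based Achievability

#### 1) Proof of Lemma 3

Put $\mu=|R|\pi_m$. By (4), $\lambda\mu\ge e^{\Omega(\sqrt{\log n})}$. Chernoff's bound gives $|R_m|=(1+o(1))\mu$ with probability $1-n^{-\omega(1)}$.

Fix $X=\{u,v\}$ and $i\in\{t-1,t\}$, and explore $X$ to radius $i$. By symmetry, $B_i(X)\setminus X$ is a uniform subset of $V\setminus X$ given its size. By (T2), that size is $O(\lambda n)$. Hence $|R\setminus B_i(X)|=(1-o(1))|R|$, except with probability $n^{-\omega(1)}$.

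Let $V'=V\setminus(R\cup B_{i-1}(X))$, so that $|V'|p=d+o(1)$. For $a\in R\setminus B_i(X)$, consider the event that:

- $a$ has exactly $m$ neighbors in $V'$ and none in $R\cap S_i(X)$;
- these $m$ neighbors avoid $B_i(v)$ but meet $B_i(u)$.

These events are independent over $a$. Each implies that $a\in R_m$ and $d_G(a,u)=i+1<d_G(a,v)$. By (4), the first condition has probability $(1+o(1))\pi_m$. Given it, the neighbors form a uniform $m$-subset of $V'$.

Let $f$ and $f'$ be the densities in $V'$ of $B_i(v)$ and $B_i(u)\setminus B_i(v)$. Since $|R|=o(d^{t-1})$, (T2) gives
$$f\le\big(1+O(d^{-1/2}+\lambda)\big)x_vd^i/n,\qquad f'\ge(1-o(1))x_ud^i/n.$$
Sampling with replacement changes probabilities by $O(m^2/n)=o(\lambda)$. So the second condition has conditional probability at least
$$(1-f)^m\big(1-(1-f')^m\big)-o(\lambda).\tag{20}$$

Write $q_u=e^{-\gamma x_uy}$ and $q_v=e^{-\gamma x_vy}$. For $i=t-1$, (20) is at least $(1-o(1))\lambda x_uy$. For $i=t$, it is at least $(1-o(1))q_v(1-q_u)-o(\lambda)$. The latter bound follows from Lemma 7(a) if $\lambda\le d^{-1/2}$. Otherwise $\gamma>\sqrt d$ and $q_v=o(\lambda)$, so it is trivial.

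Apply Chernoff's bound for both values of $i$ and both orders of $u,v$, allowing a relative error $o(1)$ and an additive error $o(\lambda\mu)$. The four sets of separating vertices are disjoint. Except with probability $n^{-\omega(1)}$, the fraction of $R_m$ that separates $u$ and $v$ is therefore at least
$$(1-o(1))\big[\lambda(x_u+x_v)y+q_u(1-q_v)+q_v(1-q_u)\big].$$

In the unbalanced case, this is $(\frac12-o(1))(I(x_uy)+I(x_vy))$, and $1-s\le e^{-s}$ gives the claim.

In the balanced case, the remaining fraction is at most $q_uq_v+(1-q_u)(1-q_v)+o(1)$. By Cauchy–Schwarz, this is at most $\exp\{-\frac12(I(x_uy)+I(x_vy))+o(1)\}$. The claim follows because $I=\Theta(1)$.

A union bound over $m,u,v$ completes the proof. ∎

#### 2) Proof of Theorem 4

Fix a graph satisfying $\mathcal T$ and Lemma 3. Take $\nu$ feasible for (3) with mass at most $K+1$, and put
$$\Phi(x)=\tfrac12\int I(xy)\,d\nu(y).$$

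Partition $\mathcal X$ into $O(1/\xi)$ intervals $\mathcal X_j$ of length at most $\xi$. By Lemma 7(c), choose an admissible $m_j$ with $m_j/d$ within $O(\xi)$ of $\mathcal X_j$. Draw $\lceil(1+\varepsilon)\nu(\mathcal X_j)\rceil$ anchors independently and uniformly from $R_{m_j}$. The total number of anchors is at most $(1+\varepsilon)K+O(\sqrt{\log n})=(1+\varepsilon+o(1))K$.

By Lemmas 3 and 7(a), two vertices $u\ne v$ collide with probability at most
$$\exp\{-(1+\varepsilon/2)(\Phi(x_u)+\Phi(x_v))\}.$$

Let $\bar x_u$ be the point of $\mathcal X$ nearest to $x_u$, so that $g(\bar x_u)=\max\{g(x_u),0\}$. Apply Lemma 7(c) at $\bar x_u$ to obtain $m$. Feasibility of $\nu$ and Lemma 7(a) give
$$\Phi(x_u)=(1+o(1))\Phi(m/d)\ge(1-o(1))\Big(g(\bar x_u)+\tfrac12\sqrt{\log n}\Big).$$
By (T1), the expected number of colliding pairs is at most
$$\Big(e^{-\frac12\sqrt{\log n}}\sum_ue^{-g(x_u)}\Big)^2\le d^4e^{-\sqrt{\log n}}=o(1).$$
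Hence some choice of the anchors resolves $G$. ∎

#### 3) Proof of Theorem 5

For $|X|\in\{1,2\}$, explore $X$ to radius $t$. Then $|V\setminus B_{t+1}(X)|$ is binomial with mean $(1-o(1))n(1-p)^{|S_t(X)|}$. By (T1) and (T2), this mean is $(1+o(1))ne^{-|X|\gamma}$ if $\gamma\le\log^2n$, and $o(1)$ otherwise. Since $n\delta=\Omega(\sqrt n)$, whp for all such $X$,
$$|V\setminus B_{t+1}(X)|=ne^{-|X|\gamma}+o(n\delta).\tag{21}$$

Define
$$T(u)=\{a:d_G(a,u)\ne t+1\},\qquad C(u,v)=\{a\in T(u):d_G(a,u)=d_G(a,v)\}.$$
The set $C(u,v)$ lies in the union of $B_t(u)\cap B_t(v)$ and $V\setminus B_{t+1}(\{u,v\})$. By (T2) and (21), there is a positive sequence $\iota\to0$ such that whp, for all $u\ne v$,
$$|T(u)|=(1+o(1))n\delta,\qquad|C(u,v)|\le\iota n\delta.$$

Fix such a graph. Draw a list $\mathcal A$ of $k=\lceil(1+\varepsilon)\log(n\delta)/\delta\rceil$ independent uniform anchors. Put
$$s=\big\lceil\log n/\sqrt{\log(1/\iota)}\,\big\rceil=o(\log n),$$
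and call $u$ *light* if fewer than $s$ draws fall in $T(u)$. Since $k\delta=\Theta(\log n)$, Chernoff's bound shows that the expected number of light vertices is at most
$$ne^{-(1-o(1))k\delta}\le n(n\delta)^{-1-\varepsilon+o(1)}=o(k).$$

If $u$ is not light and collides with $v$, then at least $s$ draws fall in $C(u,v)$. For large $n$, this has probability at most
$$(ek\iota\delta/s)^s\le\iota^{s/2}=n^{-\omega(1)}.$$

So some outcome has $o(k)$ light vertices and leaves every other vertex alone in its bucket. For that outcome $n\operatorname{Err}^*(D_{\mathcal A})=o(k)$, and (2) gives $\dim(G)\le(1+o(1))k$. ∎

### D. Proofs for the Two-Sided Characterization

#### 1) Proof of Theorem 6

In the sparse case, $K$ is at most a power of $\log n$, so $\log(n/K)\sim\log n$. Theorems 1 and 4 give the result, since $\varepsilon$ is arbitrary.

Next, if $I(xy)=(1+o(1))I(1)$ uniformly for $x,y\in\mathcal X$, then (3) and $\max g=\log n$ give
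$$K=(2+o(1))\log n/I(1).\tag{22}$$
We have $x_\pm=1+O(\sqrt{\log n/d})$. By Lemma 7(a), (22) therefore holds whenever $d\gg\log n\,(\log\log n)^2$, and in particular in the dense case.

In the dense balanced case, the theorem is now (1). In the dense unbalanced case, $K\sim\log n/\delta$, so
$$K\log(n/K)/\log n\sim\log(n\delta)/\delta.$$
Theorems 2 and 5 complete the proof. ∎

#### 2) Proof of Corollary 1

In part 1, $x_\pm\to1$ and $\gamma$ is bounded, so (22) holds. It also holds in part 2, as just shown. Both parts follow from Theorem 6.

In part 3, $\gamma$ is a positive power of $n$ and $\delta\sim\lambda=n^{t\zeta-1}$. Part 2 gives the formula, which is also an upper bound for adaptive strategies. Against an adaptive strategy, answer $t+1$ to every query. By the second claim of Theorem 2, two vertices remain consistent with the first $\lfloor(1-\varepsilon)\log(n\delta)/\delta\rfloor$ answers. ∎

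#### 3) Proof of Corollary 2

Here $\dim(G)\sim K$ whp, and $I(xy)\sim2(e^{-\gamma xy}+\lambda xy)$ uniformly on $\mathcal X^2$.

*Part 1.* We have $\lambda=o(e^{-\gamma x_-x_+})$. Thus $I(xy)\le(2+o(1))e^{-\gamma xx_-}$ on $\mathcal X^2$, with asymptotic equality at $y=x_-$. It follows that
$$K\sim\max_{x\in\mathcal X}g(x)e^{\gamma x_-x}.$$
By concavity, $g(x_+-s)\le s\,c\log x_+\log n$, and the ratio of the two sides tends to one as $s\to0$. The function $se^{-\gamma x_-s}$ attains its maximum $1/(e\gamma x_-)$ at $s=1/(\gamma x_-)=o(1)$. This gives the formula.

*Part 2.* Put $x_0=1/(\vartheta x_-)<x_+$. The derivative of $g(x)/x$ has the sign of $c-1-cx$. Its maximum over $\{x\in\mathcal X:x\ge x_0\}$ is therefore attained at $x_*$.

For fixed $x\in\mathcal X$ with $x>x_0$, we have $e^{-\gamma xy}=o(\lambda)$ uniformly in $y\in\mathcal X$. The constraint at $x$ then gives $K\ge(1-o(1))g(x)/(\lambda xx_+)$. Letting $x\downarrow x_*$ proves the lower bound.

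For the upper bound, fix $\tau>0$. Place mass
$$\max_{x\in\mathcal X,\ x\ge x_0-\tau}\frac{g(x)}{\lambda xx_+}$$
at $y=x_+$. This meets every constraint with $x\ge x_0-\tau$. If any constraints remain, then $\vartheta<\infty$, and they are met by placing mass
$$2e^{\gamma x_-(x_0-\tau)}\log n=d^{\,1-\vartheta x_-\tau+o(1)}\log n=o(\log n/\lambda)$$
at $y=x_-$. Letting $\tau\to0$ gives $K\sim g(x_*)/(\lambda x_*x_+)$. Since $g(x_*)=(1-c\,h(x_*))\log n$, this is the stated formula. ∎
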